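# How Large Is a Large Population? Strategic Links and Rational Learning in Two-Player Imperfect Monitoring Games

Claude

*Autonomous unpublished manuscript*

JEL: C72, C73, D83

Keywords: rational learning, recurring games, random matching, strategic links, imperfect monitoring.

## Abstract

Models of rational learning in recurring games assume that an agent cannot affect the future behavior of her opponents. This paper determines how large the population must be for this to hold, for every finite two-player monitoring structure in which each player's action affects the other's signal. Let two populations of $N$ agents be matched anonymously and uniformly for $T$ periods. Each role has an explicit critical exponent $\alpha\in\{1,2,3,4,\infty\}$, and all five values occur. If $\alpha$ is finite, then whatever the others do, an agent's experience is within $O(\sqrt{T^\alpha/N})$ of an environment that does not react to her. If $N$ is large and $N\le T^\beta$ for a fixed $\beta<\alpha$, there is a behavior of the others under which she controls the whole opposing population.

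Above the critical size, with $T=1/(1-\delta)$, rational learning under absolute continuity leads to an approximate coarse conjectural equilibrium of the stage game, without any stationarity assumption. Below it, for suitable payoffs, a strictly dominated action is played most of the time in an approximate equilibrium.

> "No man is an island, entire of itself"
> John Donne, *Devotions upon Emergent Occasions*, Meditation XVII.

## 1 Introduction

### 1.1 Background

When may a patient agent treat her opponents as part of nature? How many anonymous partners does it take for a repeated game to become a sequence of one-shot games? How does the answer depend on what the players observe?

Gilli [13] distinguishes two ways in which today's action matters tomorrow. It determines what the agent learns, which he calls the *informative link* between periods. It also determines what her opponents learn, and hence what they do, which is the *strategic link*. Rational learning can provide foundations for equilibria of the stage game only if the second link is removed. Following Fudenberg and Levine [11], he removes it by matching agents drawn from a continuum, and then lets their horizon grow.

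The continuum stands for a large finite population, in which the two limits pull against each other. An agent affects her partners, who affect theirs, and with a long enough horizon the effect comes back to her. The recurring game is therefore an approximation whose range of validity has to be established.

### 1.2 Outline

This paper finds that range for two-player games with finitely many actions and signals. The signals may be public or private and arbitrarily correlated, and their supports may depend on the actions. Three properties of the channel from one role to the other decide the answer. Informally:

1. it is **acknowledged** if, when playing some action, the sender knows an informative part of what the receiver sees;
2. it is **exact** if she knows this part under two actions that it tells apart;
3. it is **conclusive** if some signal rules out an action of the sender.

If both channels are exact, or both are conclusive, no population polynomial in the horizon removes the strategic links. In every other case a population much larger than $T^4$ does. When both channels are informative, the critical size in these other cases is $T$, $T^2$, $T^3$ or $T^4$, up to factors smaller than any power of $T$ (theorems 1 and 2). There are no fractional exponents and no finite exponents above four.

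The same exponents govern behavior. Above the critical size, merging of opinions alone yields an equilibrium property of the stage game (theorem 3). Below it, profiles that are suitably enforceable and dominate a Nash equilibrium are sustained by approximate equilibria of the repeated game (theorem 4).

The main difficulty is the upper bound. It must cover every behavior of the other agents, even though their pooled observations may identify one agent's signals with certainty. The proof runs two copies of the society and moves the differences between them to a population that cannot pass them on without noise. It then shows that these differences largely cancel.

### 1.3 Related literature

The starting point is Gilli [13], who builds on Kalai and Lehrer [16] and on Fudenberg and Levine [11]. Fudenberg and He [10] have recently removed the restriction on the relative growth of patience and lifetime in the latter model, while keeping the continuum. Ellison [8] asks when one rational agent can profitably teach a finite population that follows a given learning rule. Here the others may follow any rule.

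Kandori [17] and Ellison [7] show that contagion can sustain cooperation under anonymous matching, and Deb, Sugaya and Wolitzky [6] prove a folk theorem for a fixed population. My treatment of two conclusive channels is Kandori's contagion.

In the other direction, Green [14], Sabourian [21] and Al-Najjar and Smorodinsky [1] show that noise makes the members of a large group almost myopic. Sugaya and Wolitzky [23] obtain nearly tight conditions relating group size, discounting and monitoring capacity under independent player-level noise. In [22] they derive an anti-folk theorem from commitment types.

In distributed computing, Boczkowski et al. [4] show that spreading one agent's bit through uniformly noisy random observations takes order $N$ rounds at least. They also give a lower bound of order $N^{1/3}$ when sources can be recognized. D'Archivio et al. [5] give protocols that nearly match the linear bound.

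The exponent 1 is thus the counterpart of results in [4, 5, 23]. The contribution here is the classification of all two-player monitoring structures with informative channels. It includes the higher exponents and the exact boundary of the polynomial regime.

Several tools are borrowed. Functions of one signal that can be computed from another are the common information of Gács and Körner [12]. Hiding a change in a histogram, and combining a coupling with a change of measure, are familiar from work on privacy [2, 9]. Averaging that conserves a total is standard in gossip algorithms [18]. The equilibria use review strategies in the manner of Radner [20].

Section 2 gives an example and section 3 the model. Section 4 states the classification. Sections 5 and 6 derive its consequences above and below the critical size, and section 7 concludes. The longer proofs are in the appendices.

## 2 An Example

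Sellers (role 1) are matched with buyers (role 2) to play the game of figure 1.

| | Trust | No trust |
|---|---|---|
| **High** | 2, 2 | 0, 1 |
| **Low** | 3, 0 | 1, 1 |

*Figure 1*

Low quality is strictly dominant. Each action reaches the partner through one of four channels, and the two channels are independent.

- **Error.** The partner sees the wrong action with a fixed probability in $(0,1/2)$. The sender does not know when this happens.
- **Tremble.** The same, except that the sender sees what the partner sees.
- **Detection.** The second action produces a special signal with probability $1/2$, and the first never does. The sender does not see the signal.
- **Perfect.** The partner sees the action.

Figure 2 gives the sellers' exponent $\alpha$. Let $T=1/(1-\delta)$ and let $N=T^\beta$ be large. By theorems 3 and 4, high quality can be sustained in approximate equilibrium if $\beta<\alpha$, and cannot if $\beta>\alpha$.

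| Sellers' channel \ Buyers' channel | Error | Tremble | Detection | Perfect |
|---|---|---|---|---|
| **Error** | 1 | 1 | 1 | 1 |
| **Tremble** | 2 | $\infty$ | 2 | $\infty$ |
| **Detection** | 3 | 4 | $\infty$ | $\infty$ |
| **Perfect** | 3 | $\infty$ | $\infty$ | $\infty$ |

*Figure 2*

The intuition is as follows. A seller who cheats for $T$ periods adds about $T$ to the number of bad signals in society. With errors this number has standard deviation of order $\sqrt{NT}$, so she can be noticed when $N\ll T$.

With trembles the honest sellers can subtract their own accidents, and the total is free of noise. But the total is scattered over individual tallies of size $\sqrt T$. Adding them up through a noisy channel leaves an error of order $\sqrt N$, so she can be noticed when $N\ll T^2$.

With detection she creates about $T$ witnesses, each of whom can signal for $T$ periods. The quantity to be noticed is now $T^2$, and the two previous calculations give $T^3$ and $T^4$. Theorem 1 shows that no other social arrangement achieves larger exponents.

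## 3 The Model

### 3.1 The Stage Game

**Definition 1** *A two-player* **Imperfect Monitoring Game** *consists of finite action sets $S_i$, finite signal sets $M_i$, payoffs $u_i:S\to[0,1]$, where $S=S_1\times S_2$, and signal distributions $q(\cdot|s)\in\Delta(M_1\times M_2)$.*

This is the game of [13] with a move of nature in the signal function. Let $\rho_i(\cdot|s)$ be the marginal of $q(\cdot|s)$ on $M_i$, and let $\theta$ be the smallest positive value of $q$. The letters $c,C$ denote positive constants that depend only on the stage game and may change from line to line.

### 3.2 The Repeated Game

There are $N$ agents in each role. In every period $t=1,2,\dots$ the two populations are matched uniformly at random, independently of the past. Signals are drawn from $q$ independently across matches. An agent knows the date and observes only her **view**, that is, her own action and signal. She maximizes her expected discounted average payoff, with discount factor $\delta\in[0,1)$.

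A pure **superstrategy** maps her past signals to actions, and a superstrategy is a mixture of pure ones. A **belief** $\xi$ is any probability measure, possibly correlated, on the pure superstrategies of the other $2N-1$ agents. Thus she knows the matching and monitoring technology but may think anything about behavior.

Her **record** lists, for every period, her view and her partner's action. Let $\mathbf P^T_{\xi,f}$ be the law of its first $T$ periods when she follows the superstrategy $f$.

**Definition 2** *A* **recurring environment** *for role $i$ is a law $\pi$ of a sequence $\big(b^t,(m^t(a))_{a\in S_i}\big)_{t\ge1}$ such that, given $b^t$ and the earlier terms, each $m^t(a)$ has law $\rho_i(\cdot|a,b^t)$. An agent who plays $a$ in period $t$ meets the action $b^t$ and receives the signal $m^t(a)$.*

Let $\mathbf P^T_{\pi,f}$ be the law of the resulting record. In a recurring environment the agent's actions determine what she learns, but the sequence she faces does not react to them. There are informative links and no strategic ones. Stationarity is not required.

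### 3.3 The Channels and the Critical Exponent

Consider the **channel of role $i$**, with $i$ as sender and $-i$ as receiver. Write $a,a'$ for actions of the sender and $b$ for an action of the receiver.

A function $\psi:M_{-i}\to\mathbf R$ is **known at $(a,b)$** if, under $q(\cdot|a,b)$, it is almost surely equal to a function of the sender's signal. A **witness** is a tuple $(a,a',b,\psi)$ with
$$E[\psi|a,b]\ne E[\psi|a',b].$$

**Definition 3** *The channel of role $i$ is*

- **informative** *if it has a witness;*
- **acknowledged** *if it has a witness with $\psi$ known at $(a,b)$;*
- **exact** *if it has a witness with $\psi$ known at both $(a,b)$ and $(a',b)$;*
- **conclusive** *if it has a witness with $\psi$ almost surely constant at $(a,b)$.*

Exact channels and conclusive channels are acknowledged. A channel fails to be conclusive precisely when the support of the receiver's signal does not depend on the sender's action.

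**Definition 4** *If both channels are exact, or both are conclusive, the* **critical exponents** *are $\alpha_1=\alpha_2=\infty$. Otherwise*
$$\alpha_i=\begin{cases}1&\text{if the channel of } i \text{ is not acknowledged,}\\ 2&\text{if it is acknowledged but not conclusive,}\\ 2+\alpha_{-i}&\text{if it is conclusive.}\end{cases}$$

In the last line the other channel is not conclusive, so $\alpha_i$ is 3 or 4.

## 4 When the Repeated Game Is a Recurring Game

Let $\|\cdot\|$ denote total variation distance.

**Theorem 1** *Suppose $\alpha_i<\infty$. For every $N$, every agent of role $i$ and every belief $\xi$, there is a recurring environment $\pi$ such that, for all superstrategies $f$ and all $T$,*
$$\|\mathbf P^T_{\xi,f}-\mathbf P^T_{\pi,f}\|\le C\sqrt{T^{\alpha_i}/N}.\tag{1}$$

PROOF: see appendix A. ♡

**Theorem 2** *Suppose both channels are informative. Let $0<\beta<\alpha_i$, let $\varepsilon>0$, and let $b\ne b'$ be actions of role $-i$. For all large $N$, an agent of role $i$ has a belief $\xi$ and two superstrategies $f,f'$ with the following property. With probability at least $1-\varepsilon$, in all periods $t\ge N^{1/\beta}$, the whole population $-i$ plays $b$ if she follows $f$ and $b'$ if she follows $f'$.*

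PROOF: see appendix B. ♡

**Remarks:**

1. In theorem 2, for $T\ge N^{1/\beta}$, no recurring environment is closer than $1/2-\varepsilon$ for both superstrategies. Hence the exponent in (1) cannot be lowered.
2. If payoffs are observed, as in assumption 2 of [13], and each payoff depends on the opponent's action, then both channels are informative.
3. With deterministic signals every informative channel is conclusive. When both are informative, no polynomial population justifies the continuum against all beliefs.
4. Theorem 1 allows overlapping generations among the other agents, since replacing an agent by a newborn amounts to a superstrategy that forgets its past.

## 5 Convergence to Equilibria of the Stage Game

By (1), the payoff of every superstrategy under $\xi$ is within $C/\sqrt{N(1-\delta)^{\alpha_i}}$ of its payoff under $\pi$. A rational agent in a large population therefore solves, almost optimally, a pure problem of experimentation. This restricts long-run play even if nobody believes in a steady state.

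For $\mu\in\Delta(S)$, let $R_i\mu$ be the induced distribution of role $i$'s view.

**Definition 5** *A distribution $\mu\in\Delta(S)$ is* **coarsely $\varepsilon$-conjectural** *for role $i$ if there is $\hat\mu\in\Delta(S)$ with $R_i\hat\mu=R_i\mu$ and*
$$u_i(a,\hat\mu_{-i})\le u_i(\hat\mu)+\varepsilon\qquad\forall a\in S_i.\tag{2}$$
*It is a* **coarse conjectural $\varepsilon$-equilibrium** *if this holds for both roles.*

This notion is weaker than the heterogeneous conjectural equilibrium of [13], since it allows correlation and considers only constant deviations. If the signal identifies the opponent's mixed action under every own action, then $\hat\mu=\mu$ and it is coarse correlated $\varepsilon$-equilibrium. In all cases a strictly dominant action must have probability $1-O(\varepsilon)$.

**Assumption 1** Rational learning: *the agent's superstrategy is $\varepsilon$-optimal against her belief after every history to which she assigns positive probability. The true law of her sequence of views is absolutely continuous with respect to her subjective law.*

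Exact optimization is the case $\varepsilon=0$.

**Theorem 3** *Suppose $\alpha_i<\infty$ and let $\gamma_i=C/\sqrt{N(1-\delta)^{\alpha_i}}$. If an agent of role $i$ satisfies assumption 1, then almost surely every limit point of the empirical distribution of action profiles in her matches is coarsely $(\varepsilon+\gamma_i)$-conjectural for role $i$.*

*If all agents satisfy assumption 1, then almost surely every limit point of the empirical distribution over all matches is a coarse conjectural $(\varepsilon+\max_i\gamma_i)$-equilibrium.*

PROOF: Let $h^t$ be her history after $t$ periods. Let $\hat\mu_t$ be her subjective expectation, given $h^t$, of the discounted distribution of the action profiles in her future matches.

Her posterior on the others' continuation superstrategies is again a belief, so theorem 1 applies to it. Hence switching forever to $a$ changes the law of the action she meets $\tau$ periods later by at most $C\sqrt{\tau^{\alpha_i}/N}$. Summing with the discount weights shows that $\hat\mu_t$ lies in the compact convex set $\mathcal K$ defined by (2) with tolerance $\varepsilon+\gamma_i$.

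Let $e_t$ be the point mass at her view in period $t$, and let $G_t=(1-\delta)\sum_{\tau\ge1}\delta^{\tau-1}e_{t+\tau}$. Her subjective expectation of $G_t$ is $R_i\hat\mu_t$. By Blackwell and Dubins [3], absolute continuity implies that the true and subjective conditional laws of her future views merge in total variation, almost surely. So under the true law
$$E[G_t|h^t]-R_i\hat\mu_t\to0.$$

For fixed $\tau$, the variables $e_{t+\tau}-E[e_{t+\tau}|h^t]$ split into $\tau$ bounded martingale difference sequences, so their averages vanish almost surely. The discount weights are summable. Therefore the average of $E[G_t|h^t]$ and the average of $e_t$ differ by $o(1)$.

By the same law of large numbers, the average of $e_t$ differs by $o(1)$ from the image under $R_i$ of the empirical distribution of profiles. Every limit point $\mu$ thus has $R_i\mu\in R_i\mathcal K$. The last claim follows by averaging over the agents of each role, since $R_i\mathcal K$ is convex. ♡

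## 6 Equilibria of the Repeated Game below the Critical Size

The belief in theorem 2 could describe a society that nobody has reason to maintain. This section shows that the same influence arises in approximate equilibrium.

The **order** of a witness $(a,a',b,\psi)$ for role $i$ is the largest of the following numbers that applies:

- $1$, always;
- $2$, if $\psi$ is known at $(a,b)$;
- $2+\alpha_{-i}$, if $\psi$ is almost surely constant at $(a,b)$;
- $\infty$, if $\psi$ is known at $(a,b)$ and both channels are exact.

For an informative channel, the largest order of a witness is $\alpha_i$. The witness **enforces** $(a,b)$ if $E[\psi|a,b]=0$ and
$$u_i(a'',b)-u_i(a,b)\le E[\psi|a'',b]\qquad\forall a''\in S_i.\tag{3}$$

**Theorem 4** *Suppose both channels are informative. Let $s^*\in S$ give each role at least its payoff in some Nash equilibrium $\nu$ of the stage game, and let $\beta>0$. Suppose that, for each role $i$, either $s_i^*$ is a best reply to $s^*_{-i}$ or $s^*$ is enforced by a witness for $i$ of order greater than $\beta$.*

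*Then for every $\varepsilon>0$, all large $N$ and all $\delta$ with $N(1-\delta)^\beta\le1$, there is a profile of superstrategies that is $\varepsilon$-optimal for every agent after every history. Under it, almost surely, all matches play $s^*$ in a long-run fraction at least $1-\varepsilon$ of the periods.*

PROOF: see appendix B. ♡

**Corollary 1** *Suppose both channels are informative, and fix a role $i$. There are payoffs and a profile $s^*$, with $s_i^*$ strictly dominated by a strictly dominant action, such that theorem 4 applies for every $\beta<\alpha_i$. Hence the exponent in theorem 3 cannot be lowered for any such monitoring structure, and no finite exponent works when $\alpha_i=\infty$.*

PROOF: Take a witness of order $\alpha_i$, normalized to have mean 0 at $(a,b)$ and mean 1 at $(a',b)$. Take $b'\ne b$. Put $g(a')=1$, and $g(a'')=\min\{0,E[\psi|a'',b]\}$ for $a''\ne a'$.

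Let $u_i(s)=g(s_i)+2\cdot\mathbf 1\{s_{-i}=b\}$. Let $u_{-i}$ be 1 at $(a,b)$ and at $(a',b')$, and 0 elsewhere. Then $a'$ is strictly dominant. After rescaling, $s^*=(a,b)$ and $\nu=(a',b')$ satisfy the hypotheses of theorem 4. The resulting profile satisfies assumption 1 with correct beliefs. ♡

## 7 Concluding Remarks

Anonymity and noise do not by themselves say how large a large population is. The answer depends on whether a signal can prove something, and on whether the sender knows what the receiver saw. Errors and trembles give the receiver exactly the same information about her partner's action. Yet with errors on both sides a population slightly larger than the horizon removes the strategic links, while with trembles on both sides no polynomial population does.

Three questions remain open. The classification covers two roles only. The critical size is determined up to subpolynomial factors, which may matter. Finally, theorem 4 concerns approximate equilibria. Theorem 3 applies to exact equilibria too, but I have not shown that exact equilibria attain the same exponents.

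## A Proof of Theorem 1

### A.1 Preliminaries

For laws on a finite set, let $d^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. The Hellinger distance $d$ is a metric, $d^2$ is jointly convex, and $d^2\le\|P-Q\|\le\sqrt2\,d$. Lemma 1(ii) and lemma 2 are versions of inequalities in [15] and [19].

**Lemma 1** *(i) If $0\le Y\le\eta$, then $E_QY\le2E_PY+4\eta\,d^2(P,Q)$.*

*(ii) Let $P,Q$ be laws of a finite sequence, and let $d_t$ be the distance between their transition kernels at step $t$. If $Z=\sum_td_t^2\le1/8$ on every path, then $d^2(P,Q)\le6E_PZ$.*

PROOF: Part (i) follows from $Q\le2P+2(\sqrt Q-\sqrt P)^2$.

For (ii), let $R$ be the law whose kernels are the normalized geometric means of the two kernels. Then $\sqrt{PQ}=R\prod_t(1-d_t^2)$. It follows that $d^2(P,Q)\le E_RZ$ and $R\le\frac87\sqrt{PQ}\le P+Q$. By (i), $d^2\le3E_PZ+d^2/2$. ♡

**Lemma 2** *Let $Y_t\ge0$ be adapted, with $Y_0=0$ and $E[Y_t-Y_{t-1}|\mathcal G_{t-1}]\le Z_t$, where $Z_t\ge0$ is $\mathcal G_{t-1}$-measurable. Then*
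$$E\min(\eta,Y_T)\le2E\min\Big(\eta,\sum_{t\le T}Z_t\Big).$$

PROOF: Stop just before the partial sum of the $Z_t$ exceeds $\eta$. The stopped process has mean at most $E\min(\eta,\sum Z_t)$. The event of early stopping contributes at most $\eta P(\sum Z_t>\eta)$, which has the same bound. ♡

**Lemma 3** *(i) If $R$ is binomial with $K$ trials and success probability at least $\theta$, then $E\frac1{R+1}\le\frac1{\theta(K+1)}$.*

*(ii) If $B$ is binomial $(R,p)$ with $\theta\le p\le1-\theta$, the laws of $B$ and $B+1$ satisfy $d^2\le C/(R+1)$.*

*(iii) Let $x_0,\dots,x_n$ be exchangeable with at most $k$ possible values, and let $K=\#\{u\ge1:x_u=x_0\}$. Then $E\frac1{K+1}\le\frac k{n+1}$.*

PROOF: Part (i) follows from $\binom Kr/(r+1)=\binom{K+1}{r+1}/(K+1)$.

In (ii), the two laws have densities $\frac{R+1-x}{(R+1)(1-p)}$ and $\frac x{(R+1)p}$ with respect to the binomial $(R+1,p)$ law. Both densities have variance at most $C/(R+1)$. Use $|\sqrt y-1|\le|y-1|$ and the triangle inequality.

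In (iii), the reciprocal multiplicities of $x_0,\dots,x_n$ have equal means and sum to at most $k$. ♡

### A.2 A channel that is not conclusive

**Proposition 1** *Suppose the channel of role $j$ is not conclusive and the two channels are not both exact, so that $\alpha:=\alpha_j\in\{1,2\}$. Fix an agent of role $j$, the* **source**, *and pure superstrategies for all the others.*

*(i) There is a recurring environment for which the source's record satisfies (1) for all $f$ and $T$.*

*(ii) A change in the source's pure superstrategy changes the law of the $T$-period record of any agent of role $-j$ by at most $C\sqrt{T^\alpha/N}$.*

PROOF: We may assume $T^\alpha\le cN$ for a small $c$, since otherwise the bounds are trivial. It is enough to consider pure $f$.

Call the agent whose record is studied the **observer**. In (i) she is the source. Agents other than the source and the observer are **ordinary**. The **array** of a period lists every agent's signal and the action met by the observer. Given everyone's actions, the game determines a *true law* for the array.

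We construct two copies of the society, indexed by $w=0,1$. In (i) the source plays a fixed action in copy 0 and follows $f$ in copy 1. In (ii) she follows the two given superstrategies.

Fix a role $r$ whose channel is not exact. In each period at most one ordinary agent of role $r$ will be **touched**. Ordinary agents not touched in earlier periods are **fresh**. While the coupling lasts, a fresh agent has the same history in both copies, and so does the observer in (ii).

Let $h_t^w(a)$ be the number of ordinary agents of role $r$ who play $a$ in period $t$ of copy $w$. With the convention $0/0=0$, put
$$D_t(a)=h^1_t(a)-h^0_t(a),\qquad X_t=\sum_a\frac{D_t(a)^2}{h_t^0(a)+h_t^1(a)}.$$
A period will be coupled only if $X_t\le1/3$. Since $D_t(a)$ is an integer, this gives $|D_t(a)|\le(h_t^0(a)+h_t^1(a))/3$, and so
$$\min_wh_t^w(a)\ge\big(h_t^0(a)+h_t^1(a)\big)/3.\tag{4}$$

Let $a^*$ be a most frequent action of the ordinary agents of role $j$ in the current period of copy 0, with ties broken by a fixed rule. At least $cN$ fresh agents play it.

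**Step 1: one coupled period.** Give each role $N$ seats, each with one occupant in each copy. An agent who has not been touched has the same seat in both copies. Seat the touched agents so that as many seats as possible carry the same action in both copies.

A seat of ordinary agents is **regular** if it carries the same action in both copies, and **irregular** otherwise. In role $r$ there are $\min_wh_t^w(a)$ regular seats with action $a$. Exactly $|D_t(a)|$ irregular seats carry $a$ in one of the copies.

Call two signals of a receiver **adjacent at $(a,b)$** if some signal of the sender is compatible with both under $q(\cdot|a,b)$. A function is known at $(a,b)$ precisely when it takes equal values on adjacent signals.

Draw one uniform matching of the seats. Independently across matches, draw *ideal* signals for each copy from $q$ at that copy's actions. Couple the two draws as follows.

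- **(a)** If neither seat is the source's and each carries the same action in both copies, use the same draw.
- **(b)** Suppose an irregular seat with actions $a,a'$ meets a fresh agent playing $b$. Arrange that her two signals are joined by a chain of signals adjacent at $(a,b)$ or at $(a',b)$. This is possible because the indicator of a connected class is known at both profiles. As the channel of $r$ is not exact, the class has the same probability under both.
- **(c)** Suppose the source meets a fresh agent playing $b$. If $\alpha=2$, draw independently. If $\alpha=1$, arrange that the partner's two signals are joined by a chain of signals adjacent at $(a^*,b)$. This is possible because the channel is not acknowledged, so the probability of each connected class does not depend on the source's action. Specifically, draw copy 1 from $q$ conditioned on the class realized in copy 0.
- **(d)** In all other matches, draw independently.

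Both ideal arrays have the true law. Copy 0 keeps its ideal array. In copy 1, agents who are not fresh keep their ideal signals, while every fresh agent receives her signal from copy 0.

There is one exception, which arises when $\alpha=2$ and the source meets a fresh agent playing $b$. Let $y^0,y^1$ be that agent's ideal signals. Since the channel is not conclusive, both are possible at $(a^*,b)$. By a fixed rule, choose sender's signals $z^w$ such that $(z^w,y^w)$ is possible at $(a^*,b)$. Define two views of role $r$:
$$(v^0,v^1)=\begin{cases}\big((b,y^0),(b,y^1)\big)&\text{if } r=-j,\\ \big((a^*,z^1),(a^*,z^0)\big)&\text{if } r=j.\end{cases}$$
Choose uniformly a fresh agent of role $r$ whose view in copy 0 is $v^0$, if there is one. Give her the view $v^1$ in copy 1 and declare her touched. This completes the *final* array of copy 1.

If someone is touched in period $t$, let $V_t^w$ be the set of agents of role $r$, fresh at the start of the period, who share her view in copy $w$. Put $\chi_t^w=1/|V_t^w|$. If nobody is touched, put $V_t^w=\emptyset$ and $\chi_t^w=0$.

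**Step 2: estimates for one period.** Conditionally on the past of both copies:

- **(E1)** the final array of copy 1 is within squared Hellinger distance $C(X_t+1/N)$ of the true law;
- **(E2)** $E\chi_t^w\le C/N$, and each agent is touched with probability at most $C/N$;
- **(E3)** given the array of copy $w$ and a nonempty $V_t^w$, the touched agent is uniform on $V_t^w$.

The construction is invariant under permutations of fresh agents with the same role and action. This gives (E3).

It also gives the second part of (E2). If $r=j$, the touched agent is one of at least $cN$ symmetric agents. If $r=-j$ and $k$ fresh agents play $b$, then one of these $k$ is touched with probability at most $k/N$.

By the same invariance, the distance between the ideal and final arrays of copy 1 equals the distance between the laws of a smaller statistic. This statistic consists of the action met by the observer, the signals of the agents who are not fresh, and the two histograms of the views of the fresh agents.

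Condition on the matching and on all draws outside the matches of kind (a). Ignore for the moment the event that no fresh agent has the view $v^0$. The final statistic is then the ideal one translated by a fixed vector.

This vector is a sum of **moves**. A move is the change in the histograms caused by replacing one possible pair of signals by another at the same action profile. To each move we attach a **pool** of matches of kind (a).

- A match of kind (b) contributes a bounded number of moves, one for each step of its chain. Such a move takes place at $(a,b)$, where $a$ is one of the seat's two actions, and leaves the sender's signal unchanged. Its pool consists of the matches between a regular seat with action $a$ and a fresh agent playing $b$.
- A match of kind (c) contributes a bounded number of moves at $(a^*,b)$. If $\alpha=1$, they are the steps of its chain. If $\alpha=2$ and $r=-j$, there are none, because touching restores the ideal histogram. If $\alpha=2$ and $r=j$, there is the single move from $(z^1,y^1)$ to $(z^0,y^0)$. The pool consists of the matches of two fresh agents at $(a^*,b)$.

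Consider a nonzero move whose pool has $K$ matches. Let $R$ of them have one of the move's two pairs of signals. Condition on everything except which of the two pairs occurs in these $R$ matches. The statistic is then an affine function of a binomial count, and the move shifts the count by one. By lemma 3(i), lemma 3(ii) and convexity, translation by the move changes the law of the statistic by Hellinger distance at most $C/\sqrt{K+1}$. By translation invariance and the triangle inequality, the bounds for several moves add.

Now average over the conditioning. Apply lemma 3(iii) to the partner of the seat that causes the move and the partners of the sender seats eligible for its pool. As the value of a partner, use her action if she is fresh and a separate symbol otherwise.

For an irregular seat and its action $a$, (4) gives $E\frac1{K+1}\le C/(h_t^0(a)+h_t^1(a))$. For the source, $E\frac1{K+1}\le C/N$. Both expectations are restricted to the event that the partner is fresh. By convexity and Minkowski's inequality, the total distance is at most
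$$C\Big(\sum_a\frac{|D_t(a)|}{\sqrt{h_t^0(a)+h_t^1(a)}}+\frac1{\sqrt N}\Big)\le C\sqrt{X_t+1/N}.$$

Finally, each match in the source's pool gives its role-$r$ agent the view $v^w$ with probability at least $\theta$. By lemma 3(i), $E\chi_t^w\le C/N$. For the same reason, the event ignored above has probability at most $C/N$, so it adds at most $C/\sqrt N$ to the distance. This proves (E1) and (E2).

**Step 3: two laws for the joint process.** Fix a small constant $\eta\le1/3$, and let $\bar X_t=\sum_{u\le t}(X_u+1/N)$. Let $\sigma$ be the first period $t$ such that either $\bar X_t>\eta$, or the observer's partner in period $t-1$ was not fresh. Both conditions are determined before period $t$ is played.

Use step 1 in the periods $t<\sigma$. From $\sigma$ on, let the copies run independently under the true law, with nobody touched. Call the resulting law up to period $T$ $\mathbb P^0$.

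Define $\mathbb P^1$ by changing each coupled period as follows. First draw the array of copy 1 from the true law. Then draw all other variables from their $\mathbb P^0$-conditional law given that array. If the array is impossible under $\mathbb P^0$, draw copy 0 independently, touch nobody and end the coupling.

Under $\mathbb P^w$, each array of copy $w$ has the true law given the joint past, and (E3) holds for that $w$. The two transition kernels are at the distance estimated in (E1). Put
$$W=\min(\eta,\bar X_{\sigma\wedge T}),\qquad \Delta=d^2(\mathbb P^0,\mathbb P^1).$$
For $\eta$ small, lemma 1(ii) gives
$$\Delta\le C\,\mathbb E^0W.\tag{5}$$

**Step 4: the differences cancel.** We show that
$$\mathbb E^0W\le CT^\alpha/N.\tag{6}$$
If $\alpha=1$, nobody is ever touched, so $X_t=0$ for $t\le\sigma$ and (6) holds. Let $\alpha=2$.

Work with vectors indexed by the ordinary agents of role $r$, and define:

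- $I_\tau$, the indicator of the agent touched in period $\tau$;
- $\Phi_\tau^w$, the uniform probability vector on $V_\tau^w$;
- $p_\tau$, the $\mathbb P^0$-expectation of $I_\tau$ given the past;
- $g^w_{t,a}$, the indicator of the agents who play $a$ in period $t$ of copy $w$.

The first two are zero if nobody is touched. Put
$$M^w_{t,a}=\sum_{\tau<t}\langle I_\tau-\Phi^w_\tau,\,g^w_{t,a}\rangle,\qquad\varphi_t^w=\sum_{\tau<t}(\Phi_\tau^w-p_\tau).$$
For $t\le\sigma$, only touched agents contribute to $D_t(a)$. Therefore
$$D_t(a)=M^1_{t,a}-M^0_{t,a}+\langle\varphi_t^1,g^1_{t,a}\rangle-\langle\varphi^0_t,g^0_{t,a}\rangle+\Big\langle\sum_{\tau<t}p_\tau,\;g^1_{t,a}-g^0_{t,a}\Big\rangle.\tag{7}$$
We bound the contribution of each kind of term to $\sum_{t\le\sigma\wedge T}X_t$.

*The last term.* By (E2), its absolute value is at most $(CT/N)\min\{T,\,h^0_t(a)+h^1_t(a)\}$. Its contribution is at most $CT^4/N^2\le CT^2/N$.

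*The terms in $\varphi$.* By (E3), $\varphi^w$ is a $\mathbb P^0$-martingale. Since $|\Phi_\tau^w|_2^2=\chi_\tau^w$, (E2) gives $\mathbb E^0|\varphi_t^w|_2^2\le CT/N$. Also $\langle\varphi_t^w,g^w_{t,a}\rangle^2\le|\varphi^w_t|_2^2\,h_t^w(a)$. The expected contribution is at most $CT^2/N$.

*The terms in $M$.* Their contribution is at most $C(A^0+A^1)$, where
$$A^w=\sum_{t\le T}\sum_a(M^w_{t,a})^2/h_t^w(a).$$
Work under $\mathbb P^w$. Let $\mathcal G_{\tau-1}$ be generated by all $T$ arrays of copy $w$, the joint history before period $\tau$, and $V_\tau^w$. The vectors $g^w_{t,a}$ are $\mathcal G_0$-measurable.

The arrays of copy $w$ after period $\tau$ depend on the joint history only through the earlier arrays of copy $w$. Hence (E3) remains true given $\mathcal G_{\tau-1}$. The $\tau$-th summand of $M^w_{t,a}$ therefore has conditional mean zero, and its conditional variance is at most
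$$\langle\Phi_\tau^w,g^w_{t,a}\rangle\le\chi_\tau^w\,h_t^w(a).$$

Let $Y_\tau$ be defined like $A^w$, using only the summands up to $\tau$. Its increments have conditional mean at most $CT\chi_\tau^w$. For $w=0$, (E2) gives $\mathbb E^0A^0\le CT^2/N$. For $w=1$, apply lemma 1(i), lemma 2, lemma 1(i) again and (E2):
$$\begin{aligned}\mathbb E^0\min(\eta,A^1)&\le2\,\mathbb E^1\min(\eta,A^1)+4\eta\Delta\\&\le4\,\mathbb E^1\min\Big(\eta,\;CT\sum_\tau\chi_\tau^1\Big)+4\eta\Delta\\&\le CT^2/N+20\eta\Delta.\end{aligned}$$

Combining these bounds with (5) gives $\mathbb E^0W\le CT^2/N+C\eta\,\mathbb E^0W$, where $C$ does not depend on $\eta$. Choosing $\eta$ small proves (6).

**Step 5: conclusion.** By (5) and (6), $\|\mathbb P^0-\mathbb P^1\|\le C\sqrt{T^\alpha/N}$.

Under $\mathbb P^0$, the event $\bar X_{\sigma\wedge T}>\eta$ has probability at most $CT^\alpha/N$. In each period the observer meets an agent who is not fresh with probability at most $CT^{\alpha-1}/N$. So, outside an event of probability $CT^\alpha/N$, all $T$ periods are coupled and all her partners are fresh.

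In case (ii) her two records then coincide. Copy $w$ has the true law under $\mathbb P^w$, so (ii) follows.

In case (i), build $\pi$ from copy 0. Let $b^t$ be the action met by the source. For each $a$, draw independently a pair of signals from $q(\cdot|a,b^t)$ as prescribed for copy 1 in (c), and let $m^t(a)$ be the source's component. This is a recurring environment, and it depends neither on $f$ nor on $T$. Use these draws in (c). Outside the exceptional event, her record in copy 1 is then the record generated by $f$ in $\pi$. This proves (i). ♡

### A.3 Completion of the proof

Mixtures of recurring environments are recurring environments, so it suffices to consider a pure profile of the others. If the channel of $i$ is not conclusive, apply proposition 1(i).

Suppose it is conclusive. Since $\alpha_i<\infty$, proposition 1 applies with $j=-i$. Fix $a^0\in S_i$. Call a period **muted** if, when the agent plays $a$ and meets $b$, her signal is drawn from $\rho_i(\cdot|a,b)$ and her partner's is drawn independently from $\rho_{-i}(\cdot|a^0,b)$. If all periods are muted, she faces a recurring environment that does not depend on $f$ or $T$.

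Compare the process whose first $t-1$ periods are muted with the process whose first $t$ periods are muted. They can be coupled to agree through period $t$, except for her partner's signal in that period. Afterwards both follow the rules of the game, and the continuation superstrategies differ only for this partner.

By proposition 1(ii), the two laws of her record differ by at most $C\sqrt{T^{\alpha_{-i}}/N}$. Summing over $t\le T$ gives $C\sqrt{T^{2+\alpha_{-i}}/N}$, which is (1). ♡

## B Proofs of Theorems 2 and 4

Both channels are informative throughout. Fix $\beta>1/2$ with $\beta\notin\{1,2\}$, and put
$$L=\lceil N^{1/\beta}\rceil,\qquad\Lambda=\log N,\qquad\ell=\lceil L/\Lambda^2\rceil.$$
At most one agent, the **deviator**, departs from the procedures below. The others are **honest**. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over her behavior.

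By Azuma's inequality, a sum of $n$ bounded martingale differences exceeds $\Lambda\sqrt n$ in absolute value with probability at most $2e^{-c\Lambda^2}$. Polynomially many such bounds therefore hold simultaneously w.h.p. Constants in this appendix may depend on the chosen witnesses.

**Lemma 4** *Let every agent hold a number in $[-1,1]$, and let $\Sigma$ be the sum of the honest agents' numbers. Put $Q=\Lambda^2$ if both channels are exact, and $Q=\Lambda^2(1+\sqrt{N/\ell})$ otherwise. There is a procedure, called a* **poll**, *of $o(L)$ periods with the following property: if $|\Sigma|\ge Q$, then w.h.p. every honest agent outputs the sign of $\Sigma$.*

PROOF: For each channel choose a witness, scaled so that $\psi$ has mean $-1$ at $(a,b)$ and mean $1$ at $(a',b)$. If both channels are exact, choose $\psi$ known at both profiles. Each agent opens an account equal to her number divided by 100.

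A **transfer** lasts $\ell$ periods. In each period a sender with account $x$ plays $a'$ with probability $(1+x)/2$, and $a$ otherwise. Each receiver plays $b$ and, at the end, adds her average of $\psi$ to her account. If both channels are exact, each sender subtracts the average of $\psi$ in her own matches, computed from her views. Otherwise she sets her account to zero. Then everyone doubles her account and truncates it to $[-1,1]$. The roles take turns as senders.

Consider the honest total before doubling. If both channels are exact, it changes only through the deviator's matches, hence by $O(1)$. Otherwise it changes w.h.p. by $O(1+\Lambda\sqrt{N/\ell})$. In both cases the change is $o(Q)$.

W.h.p. each honest sender is left with $o(1)$. Thus every transfer starts with the receivers' accounts within $1/100$ of zero. Let $\mu$ be the honest total divided by $N$ at the start of a transfer. W.h.p. each honest receiver adds the senders' mean account up to $o(1)$, so before doubling her account is within $3/100$ of $\mu$.

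While $|\mu|\le1/4$ there is no truncation, and after $k$ transfers the total is $2^k(\Sigma/100+o(Q))$. So $|\mu|$ exceeds $1/4$, with the sign of $\Sigma$, within $\lceil\log_2N\rceil$ transfers.

From then on, every honest receiver ends each transfer with an account of that sign and of absolute value at least $0.44$, and $|\mu|$ stays above $1/4$. Run $\lceil\log_2N\rceil+2$ transfers. Let each agent output the sign of her account at the end of the last transfer in which she was a receiver. ♡

Fix a witness $(a,a',b,\psi)$ for role $i$ with $E[\psi|a,b]=0$. In a **play phase**, everyone is told to play $(a,b)$ for $L$ periods. The **score** of a role-$i$ agent is the sum of $\psi$ over her partners' signals in this phase.

**Lemma 5** *Suppose the witness has order greater than $\beta$, and let $\kappa>0$. The play phase can be followed by an* **audit** *of $o(L)$ periods, after which every agent outputs "pass" or "fail". W.h.p.:*

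1. *all honest agents give the same output;*
2. *if nobody deviates, the output is "pass";*
3. *if the deviator has role $i$ and score at least $\kappa L$, the output is "fail".*

PROOF: We first obtain 2 and 3 for every honest agent.

A **count** uses a witness whose $\psi$ has mean zero at its profile $(a,b)$, and lasts $n\in\{L,\ell\}$ periods. Receivers play $b$. Senders play $a$, except for at most $K\le N/\sqrt n$ *active* ones. Each receiver keeps a tally of $\psi$. If $\psi$ is known at $(a,b)$, each inactive sender keeps a tally of $-\psi$. All other tallies are zero.

Let $Y$ be the sum of $\psi$ over the matches of the active senders. W.h.p. all honest tallies are $O(\Lambda\sqrt n)$. Their total differs from $Y$ by $O(\Lambda\sqrt{Nn})$ in general, and by zero if $\psi$ is known. If the deviator is a receiver, there is a further error $O(n)$.

Take a threshold $B=O(Kn)$. Every agent subtracts $B/(4N)$ from her tally, divides by a suitable multiple of $\Lambda\sqrt n$, truncates to $[-1,1]$ and enters a poll. By lemma 4, w.h.p. the poll is negative if nobody is active or deviates, and positive if $Y\ge B$. This holds provided $B$ exceeds, by a fixed positive power of $N$,
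$$\begin{cases}\sqrt{Nn}&\text{in general,}\\ \sqrt N+\sqrt n&\text{if }\psi\text{ is known,}\\ \sqrt n&\text{if }\psi\text{ is known and both channels are exact.}\end{cases}\tag{8}$$
If the deviator is a receiver, we also need $B/n\to\infty$. A positive poll means "fail".

*Case 1: $\beta<2$, or both channels are exact.* Treat the play phase as a count with $K=1$ and $B=\kappa L$, the active sender being the deviator. If $\beta<1$, the first line of (8) suffices. If $\beta>1$, the order of the witness implies that $\psi$ is known. The second line then suffices for $\beta<2$, and the third line suffices if both channels are exact.

In the remaining cases $\beta>2$, and the order of the witness implies that $\psi$ vanishes on the signals possible at $(a,b)$. In particular the channel of $i$ is conclusive. A receiver who sees any other signal in the play phase becomes **alarmed**.

If nobody deviates, nobody is alarmed. Since $L^2/N\to0$, w.h.p. the deviator's $L$ partners are distinct. A score of at least $\kappa L$ then leaves between $c\kappa L$ and $L$ alarmed agents.

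*Case 2: the channel of $-i$ is not conclusive.* Here $\beta<2+\alpha_{-i}$. Choose a witness for $-i$ whose function has means 0 and 1, and is known at its first profile if $\alpha_{-i}=2$. Run a count of $\ell$ periods in which the alarmed agents are active and play the witness's second action.

If the score was at least $\kappa L$, then w.h.p. $Y\ge B:=c\kappa L\ell$, for a small $c$. Up to logarithms, $B$ is of order $L^2$. So the first line of (8) suffices when $\beta<3$, and the second when $\beta<4$.

*Case 3: the channel of $-i$ is conclusive.* Let the roles take turns as senders in stages of $\ell$ periods. In each stage use actions $a,a',b$ such that some signal is possible at $(a',b)$ but not at $(a,b)$. Alarmed senders play $a'$, other senders play $a$, and receivers play $b$. A receiver who sees such a signal becomes alarmed. Without a deviator, nobody is ever alarmed.

Consider $K\le\lceil N/4\rceil$ honest alarmed senders, and reveal their matches one at a time. While fewer than $N/4$ honest receivers are alarmed, each of these $K\ell$ matches alarms a new one with probability at least $\theta/2$. So w.h.p. the stage ends with at least $\min(K\sqrt\ell,N/4)$ honest alarmed receivers.

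Once $N/4$ honest senders are alarmed, w.h.p. one stage alarms every honest receiver. A number of stages depending only on $\beta$ therefore alarms all honest agents. Alarmed agents output "fail".

*Agreement.* To obtain 1, run one more poll. Each agent enters $\pm1/2$ according to her provisional output, plus an independent fair $\pm1/2$. Whatever the provisional outputs, the honest sum falls in $[-Q,Q]$ with probability $O(Q/\sqrt N)=o(1)$. If the provisional outputs agree, w.h.p. the sum has their sign. The output of this poll has all three properties. ♡

In the next two proofs, apply the lemmas with an admissible $\beta'$ in place of $\beta$. Choose it larger than the $\beta$ of the theorem and smaller than the orders of the witnesses used. Then $L=o(N^{1/\beta})$.

**Proof of theorem 2.** Choose a witness of order $\alpha_i$ whose function has means 0 and 1. Let the others run one play phase and the audit with $\kappa=1/2$. Afterwards, agents of role $-i$ play forever the action $b$ of the theorem after "pass", and $b'$ after "fail".

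Let $f$ follow the procedure. Let $f'$ play the witness's second action throughout the play phase, so that w.h.p. its score exceeds $L/2$. Lemma 5 gives the result. ♡

**Proof of theorem 4.** A *block* is a play phase at $s^*$, followed by an audit for each role that is not playing a best reply. For a role that is playing a best reply, set $\psi=0$. A *cycle* consists of $J$ blocks. An agent with a "fail" output at the end of a block plays $\nu_i$ for the rest of the cycle. At the start of each cycle everyone forgets the past.

If all conform, w.h.p. every audit in a cycle is passed. The cycles are independent and identically distributed. This gives the claim about long-run frequencies, and an expected average payoff of at least $u_i(s^*)-o(1)$ in each cycle.

Now let one agent of role $i$ behave arbitrarily during a cycle. By (3), her expected gain over $u_i(s^*)$ in a play phase followed by all the others is at most her expected score. W.h.p. the honest outputs always agree, and the first block in which her score reaches $\kappa L$ is failed. Her total score before reversion to $\nu$ is then at most $J\kappa L+CL$.

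After reversion her expected payoff is at most $u_i(\nu)\le u_i(s^*)$ per period, and the audits occupy a fraction $o(1)$ of the time. Her expected average payoff in the cycle is therefore at most
$$u_i(s^*)+\kappa+C/J+o(1).$$

For fixed $J$, a cycle has length $o(1/(1-\delta))$. Discounting within a cycle is thus negligible, and after any history the rest of the current cycle has weight $o(1)$. The others' behavior in later cycles does not depend on that history. Taking $\kappa$ small, $J$ large and then $N$ large makes conformity $\varepsilon$-optimal after every history. ♡
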